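# Order-Preserving Sequential Credibility: Optimal Rates and an Iterated Logarithm at a Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential credibility formula computes the new premium from the old premium and the latest claim. We call it *order-preserving* if, of two policyholders with the same new claim, the one who paid less never comes to pay more. We study the best accuracy that such a formula can guarantee in all years simultaneously, for a known one-parameter claim model whose fair premium lies in a bounded interval. If the Hellinger distance of the model has exponent greater than 1/2, the order of the risk of the Bayes premium is attained. This covers every exponential power distribution, including those with infinite Fisher information. For a location density with a jump and a piecewise Lipschitz logarithm, the optimal order of the maximal mean squared error is $(\log\log n/n)^2$, whereas unrestricted estimators attain $n^{-2}$. The lower bound applies to all order-preserving formulae.

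**Key words:** Stochastic approximation, Sequential credibility, Bonus–malus system, Location Dispersion Family, Non-regular estimation

## 1 Introduction

Stochastic approximation, introduced by Robbins and Monro (1951), revises an estimate after each observation and then discards the observation. Experience rating often works in the same way. Let the claims $X_1,X_2,\dots$ be independent, given the fair premium $\mu$, with density $f_\mu$. A *sequential credibility formula* is a recursion

$$\hat\mu_n=F_n(\hat\mu_{n-1},X_n), \tag{1}$$

with a constant $\hat\mu_0$ and measurable real functions $F_n$. The linear credibility formula is of this type; see also Jones and Gerber (1975).

In the Exponential Dispersion Family with a conjugate prior, the Bayes premium itself satisfies (1). For the Location Dispersion Family, where this generally fails, Landsman and Makov (1999a) proposed a recursion driven by the score, proved its convergence and derived a stepwise optimal gain. Symmetric and scale models were treated in Landsman and Makov (1999b, 2003). Behind this work lies a question that the choice of a gain does not settle: how close to the Bayes premium can *any* formula (1) come?

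The question needs a restriction, since an arbitrary $F_n$ can store the whole history in remote digits of the premium. We use the restriction customary for bonus–malus scales (see Lemaire (1995)).

**Definition 1** *Formula (1) is order-preserving if $F_n(t,x)$ is nondecreasing in $t$ for every $n$ and $x$.*

No smoothness or equivariance is required, and neither is monotonicity in the claim $x$. Monotonicity in claims is a different property, studied by Park et al. (2026).

The purpose of this paper is to find the optimal rate in this class. For smooth densities, densities with cusps, and other models with Hellinger exponent above 1/2, order preservation costs at most a constant factor. At a jump between two positive levels of the density, it costs a factor of exact order $(\log\log n)^2$ in maximal risk. This loss disappears if accuracy is required in only one year, fixed in advance.

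Efficient recursive estimation in regular models is classical (Fabian (1978), Sharia (2010)). Rates of unrestricted estimators in non-regular models go back to Le Cam (1973), Ibragimov and Has'minskii (1981) and Birgé (1983). Cover (1969) and Berg et al. (2022) limit the number of memory states, while here only the order of the states is constrained. Yu et al. (2025) study root finding at irregular roots by a procedure other than Robbins–Monro. Kornowski and Shamir (2026) prove a cost of not knowing the horizon for gradient descent. To our knowledge, neither the rates below for order-preserving formulae nor the iterated logarithm have appeared before.

Section 2 states the results and Section 3 applies them to the Location Dispersion Family. The formulae are constructed in Section 4, and the lower bound is proved in Section 5.

## 2 Order-Preserving Credibility Formulae

The fair premium is assumed to lie in a bounded interval, which we take to be $[0,1]$. Put

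$$R_n(\mu)=E_\mu(\hat\mu_n-\mu)^2,\qquad d(\mu,\nu)=\|\sqrt{f_\mu}-\sqrt{f_\nu}\|_2 .$$

The letters $c,C$ denote positive constants which may change from line to line. We use two conditions.

**(A)** There are $H>0$ and a continuous positive function $\omega$ on $(0,1]$ such that $\omega(x)/x^H$ is nondecreasing and

$$c\,\omega(|\mu-\nu|)\le d(\mu,\nu)\le C\,\omega(|\mu-\nu|),\qquad \mu\ne\nu .$$

**(B)** There is $L\ge1$ such that, for every interval $J\subset[0,1]$, some measurable functions $\underline f,\overline f$ satisfy

$$\underline f\le f_\nu\le\overline f\quad(\nu\in J),\qquad \overline f\le L\underline f,\qquad \int(\overline f-\underline f)\le L|J|.$$

Under (A), define $b_n$ for large $n$ by $n\,\omega(b_n)^2=1$. If $\omega(x)=x^H$, then $b_n^2=n^{-1/H}$. The first theorem gives the benchmark. Its rate is classical; the additional point is that the estimator can be order-preserving.

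**Theorem 1** *Assume (A). For every prior with a density, the risk of the Bayes premium is at least $cb_n^2$ for large $n$. For each large $n$ there is an order-preserving formula, depending on $n$, with $\sup_\mu R_n(\mu)\le Cb_n^2$.*

A premium is charged every year, so a single formula must be accurate for all $n$. The next three theorems address this requirement.

**Theorem 2** *Assume (A) with $H>1/2$. There is an order-preserving formula such that*

$$\sup_\mu R_n(\mu)\le Cb_n^2\quad\text{for all large } n.$$

*For every prior with a density, its Bayes risk is therefore within a constant factor of that of the Bayes premium.*

**Theorem 3** *Assume (A) with $\omega(x)=\sqrt x$. There is an order-preserving formula such that*

$$\sup_\mu R_n(\mu)\le C\Big(\frac{\log\log n}{n}\Big)^2\quad\text{for all large } n.$$

**Theorem 4** *Assume (B). There is $\varepsilon>0$, depending only on $L$, such that for every order-preserving formula and every $\mu$ outside a set of first category,*

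$$R_n(\mu)>\Big(\frac{\varepsilon\log\log n}{n}\Big)^2\quad\text{for infinitely many } n.$$

*In particular, this holds for a dense set of $\mu$.*

**Remark 1** *Theorem 4 concerns the risk of an individual policyholder, and hence the maximal risk. We do not claim the same lower bound for the risk averaged over a fixed prior.*

## 3 Location Dispersion Family

Let $f_\mu(x)=f(x-\mu)$, where $f(x)=a(\lambda)\exp(\lambda u(x))$ is centered to have mean zero. The recursion of Landsman and Makov (1999a) is

$$\hat\mu_n=\hat\mu_{n-1}-a_n\lambda u'(X_n-\hat\mu_{n-1}).$$

For concave $u$ it is order-preserving whenever $a_n\lambda|u''|\le1$. Their convergence theorems require a differentiable $u$ and a square integrable score. Our conditions require neither.

In a location family, $d(\mu,\nu)$ is a continuous function of $\mu-\nu$ which vanishes only at zero. It is therefore enough to verify (A) for small shifts.

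### 3.1 Examples

- **Finite Fisher information.** Here $\omega(x)=x$, and Theorem 2 gives the order $n^{-1}$. The log gamma and hyperbolic distributions belong to this case.

- **Exponential power family**, $u(x)=-|x|^\delta$ with $\delta>0$. Near the origin $|(\sqrt f)'(z)|\asymp|z|^{\delta-1}$. For a small shift $x$, the region $|z|\le2x$ contributes $O(x^{1+2\delta})$ to $d^2$. The remaining region contributes an amount of order $x^2\int_x^1z^{2\delta-2}dz$. Thus Theorem 2 applies for every $\delta$, and the attained Bayes order is

$$b_n^2\asymp\begin{cases}n^{-1},&\delta>1/2,\\ (n\log n)^{-1},&\delta=1/2,\\ n^{-2/(1+2\delta)},&\delta<1/2.\end{cases}$$

- **Spliced densities.** Let $u$ be Lipschitz on each of finitely many intervals that partition the line, with at least one jump. An example is the logarithm of a claim whose Pareto tail is joined discontinuously to a power-law body. Then $f$ has bounded variation, and $f(x+t)/f(x)$ is bounded for $|t|\le1$. This gives (B), and also $d^2\le C|\mu-\nu|$. The interval between the two positions of a jump gives $d^2\ge c|\mu-\nu|$.

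For the last example, Theorems 1, 3 and 4 combine as follows.

**Corollary 1** *For a spliced density, the minimax risk over all estimators has order $n^{-2}$. Some order-preserving formula has maximal risk $O((\log\log n/n)^2)$, and none has maximal risk $o((\log\log n/n)^2)$.*

**Remark 2** *It matters that the density is positive on both sides of the jump. If $X-\mu+1$ is standard exponential, then (A) holds with $\omega(x)=\sqrt x$, but (B) fails. The order-preserving formula $\hat\mu_n=\min(\hat\mu_{n-1},X_n+1)$, started at 1, has risk at most $2/n^2$.*

## 4 A Ladder of Premium Classes

Throughout this section (A) holds. The premium moves on a ladder with spacing $r$, one rung at a time, and each move is authorized by a test. A ladder fine enough for an accurate premium forces a wrong premium to make many moves. The difficulty is to permit these moves without disturbing a correct premium.

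### 4.1 An order-preserving test

The covering argument below is that of Le Cam (1973) and Birgé (1983), and the bounded test function is taken from Baraud and Birgé (2018). The evaluation of a read-once Boolean formula by monotone maps is familiar from branching programs; see Doron et al. (2021).

**Lemma 1** *Let $t\in[0,1]$, $0<y\le1$ and $\ell\ge1$. There is a test based on at most $C\ell/\omega(y)^2$ claims which fires with probability*

- *at most $2^{-\ell}$ if $\mu\le t+y$;*
- *at least $1-2^{-\ell}$ if $t+2y\le\mu\le t+32y$.*

*It is computed by an order-preserving recursion for a register $s\in[-\infty,\infty]$ started at 0, and it fires if and only if the final value is $+\infty$.*

**Proof.** If $t+2y>1$, the test never fires. Assume $t+2y\le1$.

First compare two parameter values $\alpha,\beta$. Put $p=\sqrt{f_\alpha}$, $q=\sqrt{f_\beta}$, $m=(p+q)/2$, $d=\|p-q\|_2$ and $g=(q-p)/(q+p)$, with $0/0=0$. Write $w=\sqrt{f_\mu}$. Since $gm=(q-p)/2$ and $\int gm^2=0$,

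$$E_\mu g=\tfrac12\big(\|w-p\|^2-\|w-q\|^2\big)+\int g\,(w-m)^2 .$$

If $\|w-q\|\le d/10$, then $\|w-m\|\le0.6d$. Hence $E_\mu g\ge0.04d^2$ and $E_\mu g^2\le2d^2$. As $|g|\le1$, Bernstein's inequality shows that the sum of $g$ over $N$ claims is positive except with probability $e^{-cNd^2}$. Symmetrically, it is negative except with this probability if $\|w-p\|\le d/10$.

Split $[0,t+y]$ into shells $i=0,1,\dots$, in which the distance from $t+2y$ lies in $[2^iy,2^{i+1}y)$. For a small constant $\eta$, cover shell $i$ by boundedly many subintervals of length at most $\eta2^iy$, and choose a point $\alpha$ in each. Cover $[t+2y,t+32y]\cap[0,1]$ by boundedly many subintervals of length at most $\eta y$, and choose a point $\beta$ in each.

For $\alpha$ in shell $i$ we have $d(\alpha,\beta)\ge c\,\omega(2^iy)$. The two subintervals have Hellinger diameter at most $C\eta^H\omega(2^iy)$, which is below $d(\alpha,\beta)/10$ if $\eta$ is small. Compare each such pair on $\lceil C(\ell+i)/\omega(2^iy)^2\rceil$ fresh claims. Let the test fire if some $\beta$ has a positive sum in all its comparisons. A union bound gives the stated error probabilities. Since $\omega(2^iy)\ge2^{iH}\omega(y)$, the total number of claims is at most $C\ell/\omega(y)^2$.

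Perform the comparisons in groups, one group for each $\beta$, with the following maps.

- During a comparison, replace $s$ by $s+g(X)$.
- At the end of a comparison, send $[-\infty,0]$ to $-\infty$, send $(0,\infty)$ to $0$, and leave $+\infty$ fixed.
- At the end of a group, send $-\infty$ to $0$ and all other values to $+\infty$.

All these maps are nondecreasing, and they compute the test. ∎

### 4.2 Rungs with staggered opening times

Let $r=2^{-k}$, and call the points of $r\mathbb Z\cap[0,1]$ *rungs*. Choose integers $v\ge1$, $\ell\ge4$ and $W$, and put

$$y=vr\le1,\qquad M=32v,\qquad 1\le W\le2M .$$

An *upward pass* consists of slots $i=0,\dots,6M-1$, each of $\lceil C\ell/\omega(y)^2\rceil$ years. In each slot a policyholder on rung $t$ runs the test of Lemma 1, and is charged $t+(r/4)\tanh s$. Rung $t=mr$ is *open* in slot $i$ if

$$(i-2m)\bmod 2M<W. \tag{2}$$

At the end of a slot the register is reset to 0. The policyholder moves to $t+r$ if the rung was open and the test fired, and otherwise stays at $t$.

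These updates are nondecreasing on the union of the intervals $[t-r/4,t+r/4]$. Indeed, the register maps are nondecreasing, and a move of one rung cannot overtake a policyholder on a higher rung. Composing with a nondecreasing retraction of the line onto this union defines $F_n$ everywhere.

A move from a rung $t$ with $\mu\le t+y$ is a *false alarm*. The pass *stalls* if it starts with $\mu-t\le32y$ and ends with $\mu-t\ge2y$.

**Lemma 2** *For any initial rung, the number $G$ of false alarms in a pass satisfies*

$$P_\mu(G\ge a)\le(3W2^{-\ell})^a,\quad a=1,2,\dots,$$

*and the probability of a stall is at most $12M\,2^{-\ell W/4}$.*

**Proof.** Each rung is open in $3W$ slots. After arrival at a rung with $\mu\le t+y$, the conditional probability of ever leaving it is thus at most $3W2^{-\ell}$. This proves the first bound.

Let $m_ir$ be the rung at the start of slot $i$. Put $\phi_i=i-2m_i-\kappa$, where $\kappa$ is the multiple of $2M$ for which $-2M<\phi_0\le0$. A move lowers $\phi$ by one, and a slot without a move raises it by one. The current rung is open whenever $0\le\phi_i<W$.

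In a stalled pass there are fewer than $M$ moves, so $\phi_{6M}>2M\ge W$. Consider the slots between the last visit of $\phi$ to 0 before it first reaches $W$, and that first visit to $W$. There are $w\ge W$ of them, and the rung is open in all of them. In at least half of them the test does not fire, although $t+2y\le\mu\le t+32y$. Each such miss has conditional probability at most $2^{-\ell}$. The probability of a stall is therefore at most

$$6M\sum_{w\ge W}2^w2^{-\ell w/2}\le12M\,2^{-\ell W/4}.\qquad ∎$$

A *downward pass* is the mirror image of an upward pass. A *stage* is an upward pass followed by a downward pass, and it stalls if either pass does. Its duration is at most

$$Cv\ell/\omega(y)^2. \tag{3}$$

A move that is not a false alarm goes towards $\mu$ without passing it. Let $e$ be the distance of the current rung from $\mu$, let $e_0$ be its initial value, and let $G$ count the false alarms of the stage. Then

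$$e\le e_0+rG\quad\text{throughout the stage}, \tag{4}$$

$$e\le2y+rG\quad\text{at its end, if } e_0+rG\le32y \text{ and there is no stall}. \tag{5}$$

We call a stage *clean* if it has neither a false alarm nor a stall. Rungs remain rungs when $r$ is halved, so stages with decreasing spacing can be concatenated. All our formulae start at $\hat\mu_0=0$.

### 4.3 Proofs of the upper bounds

**Proof of Theorem 1.** Take $x=cb_n$, with $c$ so small that $d(\mu,\mu+x)^2\le1/n$. The two laws of $n$ claims then have overlap at least $\frac12(1-1/(2n))^{2n}\ge1/8$. The risks of any estimator at $\mu$ and $\mu+x$ therefore sum to at least $x^2/16$. Integrate this against $\min(\pi(\mu),\pi(\mu+x))$, where $\pi$ is the prior density. The integral of that minimum tends to 1, which gives the lower bound.

For the upper bound, run stages $k=0,\dots,K$ with $r=2^{-k}$, $v=1$, $W=2M$ and $\ell=4(K-k)+9$. By (3) they take at most $C/\omega(2^{-K})^2$ years. If all are clean, (5) gives a final error of at most $2^{1-K}$.

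By Lemma 2, stage $k$ fails to be clean with probability at most $C16^{k-K}$. If it is the first such stage, the final error is at most $C2^{-k}$, because each stage makes boundedly many moves. The risk is thus at most $C4^{-K}$. Choose the largest $K$ that fits into $n$ years, and keep the premium fixed afterwards. Then $2^{-K}\le Cb_n$. ∎

**Proof of Theorem 2.** Divide time into epochs $k=0,1,\dots$. In epoch $k$, take $r=2^{-k}$ and run stages $j=k,k-1,\dots,0$ with

$$v=2^j,\qquad W=2M,\qquad \ell=4j+9 .$$

Since $H>1/2$, the epoch lasts at most

$$C\,\omega(r)^{-2}\sum_{j\ge0}(j+1)2^{j(1-2H)}\le C\,\omega(r)^{-2}$$

years. If year $n$ belongs to epoch $k$, it follows that $n\le C\omega(2^{-k})^{-2}$, and hence $2^{-k}\le Cb_n$.

By Lemma 2, stage $j$ fails to be clean with probability at most $C8^{-j}$, and its number of false alarms has second moment at most $C8^{-j}$. The total number $G$ of false alarms in an epoch therefore has $EG^2\le C$.

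Let $j_*$ be the largest index of a stage that is not clean, with $j_*=-1$ if there is none. Then $E4^{j_*}\le C$. By (5) for the stages before $j_*$, and (4) for the others, the epoch ends with

$$e\le(2^{j_*+2}+G)\,r .$$

Thus $Ee^2\le C4^{-k}$ at the end of epoch $k$. By (4) the same order holds throughout the next epoch. Finally, the premium is always within $r/4$ of its rung. ∎

When $\omega(x)=\sqrt x$, the series in this proof diverges, and one epoch cannot visit all scales. We spread the scales over many epochs. The opening rule (2) now becomes essential: it permits tests with $\ell$ of order $\log k$, although a pass may involve about $2^k$ moves.

**Proof of Theorem 3.** Use epochs $k\ge k_0$, with $k_0$ large and $r=2^{-k}$. Define two deterministic counters. Each decreases by one from an epoch to the next, and is reset in the epoch after it reaches zero. When reset in epoch $k$, the *long* counter takes the value $\lfloor k/2\rfloor$ and the *short* counter the value $\lceil2\log_2k\rceil$. Both are reset in epoch $k_0$.

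Epoch $k$ has three stages with $v=4^j$, where $j$ is in turn the long counter, the short counter, and 0. In all three, take

$$\ell=\lceil12\log_2k\rceil,\qquad W=\min(2M,k).$$

By (3), the epoch lasts at most $C2^k\log k$ years. For a year $n$ in epoch $k$ this implies

$$2^{-k}\le C\log\log n/n. \tag{6}$$

Let $z_k=2^ke$ at the end of epoch $k$, and let $G_k$ count the false alarms of that epoch. Always $z_k\le2^k$, and (4) gives

$$z_k\le2z_{k-1}+G_k. \tag{7}$$

If the epoch contains a stage with $v=4^j$ that does not stall, then (4) and (5) give

$$G_k\le4^j,\quad z_{k-1}\le12\cdot4^j\quad\Longrightarrow\quad z_k\le3\cdot4^j. \tag{8}$$

Since $3\cdot4^j=12\cdot4^{j-1}$, implication (8) can be iterated as a counter runs down.

Call epoch $i$ *tame* if $G_i\le i$ and none of its stages with $v\ge i$ stalls. Call it *clean* if all its stages are clean. By Lemma 2, for large $i$,

$$P(\text{not tame})\le e^{-i\log i},\qquad P(\text{not clean})\le i^{-10},\qquad EG_i^2\le C. \tag{9}$$

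Fix a large $k$, and put $j_0=\lceil\log_4k\rceil$ and $h=\lceil2\log_2k\rceil$. Except with probability at most $4^{-k}$, all epochs in $[k/4,k]$ are tame. Assume this. In these epochs (8) is available for every $j\ge j_0$.

The long counter is reset in some epoch $i\in[k/4,k/2]$, and $z_{i-1}\le2^{i-1}\le4^{\lfloor i/2\rfloor}$. Iterate (8) until this counter equals $j_0$. This produces an epoch, not later than $3k/4$, at whose end $z\le3\cdot4^{j_0}\le12k$.

After any epoch with $z\le12k$, at most $h$ epochs pass before the next reset of the short counter. By (7), just before that reset,

$$z\le2^h\cdot13k\le26k^3\le12(k/4)^4 .$$

So (8) applies at the reset. As the short counter runs down, $z$ stays below $3\cdot4^h\le12k^4$, and it is again at most $12k$ when the counter equals $j_0$. By induction, $z_k\le12k^4$, and the hypothesis of (8) holds at every reset of the short counter in $(3k/4,k]$.

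Suppose also that the last $2h+2$ epochs up to $k$ are clean. They contain a complete run of the short counter, along which (8) can now be iterated down to $j=0$. This gives $z\le3$, and the stages with $v=1$ preserve that bound up to epoch $k$. Consequently

$$Ez_k^2\le9+144k^8(2h+2)(k/2)^{-10}+4^k4^{-k}\le C .$$

By (4) and (9), the risk is at most $C4^{-k}$ throughout the next epoch. Now apply (6). ∎

## 5 Optimality of the Iterated Logarithm

We now prove Theorem 4. The idea is that a correct premium seldom moves quickly, and that order preservation transfers this constraint to a wrong premium at the same level. A formula can still allow quick moves at special times, as in (2). We show that these opportunities are too few to carry a wrong premium past a family of slowly moving barriers.

Fix an order-preserving formula. Let $\Phi_{k,k'}(t)$ be the premium in year $k'$ obtained from premium $t$ in year $k$. This random map is nondecreasing and independent of $\hat\mu_k$. Suppose that for some open interval $I\subset[0,1]$ and all large $k$,

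$$\sup_{\nu\in I}R_k(\nu)\le(\varepsilon\log\log k/k)^2. \tag{10}$$

We derive a contradiction for small $\varepsilon$. In this section constants depend only on $L$, while the threshold for "large $n$" may also depend on the formula, on $I$, on $\mu$ and on $\varepsilon$.

Fix $\mu\in I$, and for large $n$ set

$$r=\frac{\varepsilon\log\log n}{n},\quad y=n^{-1/8},\quad N=\lfloor n^{7/8}\rfloor,\quad \ell=\Big\lfloor\frac{\log\log n}{4\log(L+1)}\Big\rfloor .$$

Divide the years $(n,2n]$ into $\lceil n/N\rceil$ consecutive *blocks* of length at most $N$.

**Lemma 3** *Assume (B) and (10), and let $n$ be large.*

*(i) If $t\in[\mu-y,\mu]$ and $n<k\le2n$, then $E_\mu(F_k(t,X_k)-t)_+^2\le16Lr^2$.*

*(ii) If $(m,m']$ is a block, $\nu\in[\mu-y,\mu]$ and $1\le a\le n^{1/10}$, then*

$$P_\nu\Big(\max_{m\le k\le m'}|\hat\mu_k-\nu|>ar\Big)\le100/a^2 .$$

**Proof.** Let $\nu\in I$ and $n\le k\le k'\le2n$. The event $\hat\mu_k\ge\nu-2r$ has $P_\nu$-probability at least $3/4$, and on it $\hat\mu_{k'}\ge\Phi_{k,k'}(\nu-2r)$. By independence, and by the symmetric argument,

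$$E_\nu\big(\Phi_{k,k'}(\nu-2r)-\nu\big)_+^2\le\tfrac43r^2,\qquad E_\nu\big(\nu-\Phi_{k,k'}(\nu+2r)\big)_+^2\le\tfrac43r^2. \tag{11}$$

For (i), apply the first inequality to a single year with $\nu=t+2r$, and use $f_\mu\le Lf_\nu$.

For (ii) we may assume $a\ge10$. Apply the second inequality at $\nu'=\nu+(a-2)r$. For $m\le k\le m'$ it shows that

$$\Phi_{k,m'}(\nu+ar)\ge\nu+(a-5)r$$

with $P_{\nu'}$-probability at least $23/27$. By (B), the laws of the claims of a block under $\nu$ and $\nu'$ are at total variation distance at most $LNar=o(1)$. The displayed event thus has $P_\nu$-probability at least $1/2$. Decomposing according to the first passage above $\nu+ar$ gives

$$P_\nu\Big(\max_{m\le k\le m'}\hat\mu_k>\nu+ar\Big)\le2P_\nu\big(\hat\mu_{m'}\ge\nu+(a-5)r\big)\le8/a^2 .$$

Downward excursions are bounded in the same way. ∎

**Lemma 4** *There is $\varepsilon>0$, depending only on $L$, such that (B) and (10) imply, for all large $n$,*

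$$P_\mu\big(\Phi_{n,2n}(\mu-y)\le\mu-2^{-1/8}y\big)\ge1/2 .$$

**Proof.** *Step 1: marked claims.* Apply (B) to $J=[\mu-y,\mu]$, and put $\Delta=\overline f-\underline f$ and $p=2Ly$. The function $\underline f-\Delta/L$ is nonnegative and has integral at least $1-p$. Scale it down to a function $g$ of integral $1-p$. Since $f_\nu-(\underline f-\Delta/L)$ lies between $\Delta/L$ and $(1+1/L)\Delta$, we have

$$0\le f_\nu-g\le(L+1)(f_{\nu'}-g),\qquad \nu,\nu'\in J.$$

Under any $\nu\in J$ we may therefore generate the claims as follows. Each year is *marked* independently with probability $p$. An unmarked claim has density $g/(1-p)$, and a marked claim has density $(f_\nu-g)/p$. The law of the marks does not depend on $\nu$, and the claims are independent given the marks.

Cut each block into *pieces* after every $\ell$-th mark, and put

$$M=\lfloor2pN/\ell\rfloor+1,\qquad Y=\lceil n^{1/4}\rceil .$$

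Call the marks *regular* if every block has at most $M$ pieces and every piece has length at most $Y$. By Chernoff's bound this has probability $1-o(1)$. Adding empty pieces, we may then suppose that each block has exactly $M$ pieces.

Given the marks, the laws of the claims of a piece under any two parameters in $J$ are within a factor

$$\Gamma=(L+1)^\ell\le(\log n)^{1/4} \tag{12}$$

of each other.

*Step 2: large moves are unlikely.* Put $U_k=\Phi_{n,k}(\mu-y)$, $V_k=\max(U_k,\mu-y)$ and

$$\eta_k=\big(F_k(V_{k-1},X_k)-V_{k-1}\big)_+\,1\{V_{k-1}\le\mu\}.$$

By order preservation, $V_k\le V_{k-1}+\eta_k$ whenever $V_{k-1}\le\mu$. By Lemma 3(i), $E_\mu\eta_k^2\le Cr^2$.

Let $D=n^{-1/3}$, and let $\mathcal E$ be the event that the sum of the $\eta_k$ over every run of at most $Y$ consecutive years is at most $D$. Each such run lies in one of $O(n/Y)$ fixed windows of length $2Y$. Therefore

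$$P_\mu(\mathcal E^c)\le C\,\frac nY\,\frac{(Yr)^2}{D^2}=n^{-1/12+o(1)} .$$

On $\mathcal E$, with regular marks, we have the following property:

$$U\le t\in[\mu-y,\mu-y/4]\text{ at the start of a piece}\quad\Longrightarrow\quad U\le t+D\text{ at its end}. \tag{13}$$

*Step 3: gates.* Fix a block $(m,m']$ and a level $u\in[\mu-y,\mu-y/2]$. Let $a$ be a power of two with $1\le a\le n^{1/10}$. Divide $[u,u+12Mar]$ into $6M$ adjacent intervals of length $2ar$, called *gates*. Since $Mar\le n^{-3/20+o(1)}=o(y)$, all gates lie in $[\mu-y,\mu-y/4]$.

Call a gate with center $\nu$ *good* if

$$P_\nu\Big(\max_{m\le k\le m'}|\hat\mu_k-\nu|\le ar\ \Big|\ \text{marks of the block}\Big)\ge\frac12. \tag{14}$$

By Lemma 3(ii) and Markov's inequality, a given gate fails to be good with probability at most $200/a^2$. So fewer than $3M$ gates are good with probability at most $400/a^2$.

Let $a^*$ be the least admissible $a$ for which at least $3M$ gates are good, and let $a^*=\infty$ if there is none. This is a function of $u$ and of the marks of the block, and

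$$P(a^*=\infty)\le Cn^{-1/5},\qquad E[a^*;\,a^*<\infty]\le C. \tag{15}$$

*Step 4: moving barriers.* Condition on all the marks in $(n,2n]$, and suppose that they are regular and that $a=a^*<\infty$. We claim that

$$P_\mu\big(U_m\le u,\ U_{m'}>u+12Mar,\ \mathcal E\ \big|\ \text{marks}\big)\le1/n. \tag{16}$$

Let $t_1<\dots<t_{3M}$ be the lower endpoints of $3M$ good gates. Let $\Phi_1,\dots,\Phi_M$ be the maps of the successive pieces; they are conditionally independent. Define

$$B_{ij}=\{\Phi_i(t_j)>t_j+2ar\}.$$

Let $p_{ij}$ be the conditional probability of $B_{ij}$ when the parameter is the center of gate $j$, and let $q_{ij}$ be its conditional probability under $\mu$.

If the premium stays inside gate $j$ during the whole block, order preservation excludes every $B_{ij}$. By (14) and independence, $\prod_i(1-p_{ij})\ge1/2$. Hence $p_{ij}\le1/2$ and $\sum_ip_{ij}\le1$. By (12), $q_{ij}\le\Gamma p_{ij}$ and $1-q_{ij}\ge1/(2\Gamma)$. The weights $w_{ij}=-\log(1-q_{ij})$ thus satisfy

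$$\sum_{i=1}^Mw_{ij}\le\sum_{i=1}^M\frac{q_{ij}}{1-q_{ij}}\le2\Gamma^2\qquad\text{for every } j. \tag{17}$$

For $s=1,\dots,2M$, define *barrier* $s$ to stand at $t_{s+i}$ after piece $i$, where $0\le i\le M$. Its weight is

$$w(s)=\sum_{i=1}^Mw_{i,\,s+i-1}.$$

A premium at or below this barrier before piece $i$ is at or below it afterwards, unless $B_{i,\,s+i-1}$ occurs. So, from any time at which the premium is at or below the barrier, it remains so to the end of the block with conditional probability at least $e^{-w(s)}$.

By (17), $\sum_sw(s)\le6M\Gamma^2$. At least $M$ barriers therefore have weight at most $6\Gamma^2$. Among these, select $s_1<\dots<s_Q$ with successive differences at least $D/r$ and

$$Q\ge M/\lceil D/r\rceil=n^{1/12+o(1)} .$$

The selected barriers are at distance at least $D$ from one another at all times.

Let $\tau_l$ be the first piece after which $U$ is above barrier $s_l$. On the event in (16), $U$ starts at or below all the barriers and ends above them all, so every $\tau_l\le M$. Moreover, by (13), at time $\tau_l$ it is still at or below barrier $s_{l+1}$. Given such a position at the stopping time $\tau_l$, the probability that $\tau_{l+1}\le M$ is at most $1-e^{-6\Gamma^2}$. Successive conditioning bounds the probability in (16) by

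$$\big(1-e^{-6\Gamma^2}\big)^{Q-1}\le\exp\big(-(Q-1)e^{-6\sqrt{\log n}}\big)\le1/n .$$

This proves the claim. The choice $\ell\asymp\log\log n$ is what makes $e^{6\Gamma^2}$ smaller than every power of $n$.

*Step 5: summation over blocks.* Put $u_0=\mu-y$. In block $b$, apply Step 3 with $u=u_{b-1}$, obtaining $a_b^*$, and put

$$u_b=u_{b-1}+12Ma_b^*r .$$

Stop if $a_b^*=\infty$ or $u_b>\mu-y/2$. The levels $u_b$ depend only on the marks, and $u_{b-1}$ is independent of the marks of block $b$.

By (15), an infinite $a_b^*$ occurs with probability at most $Cn^{1/8-1/5}=o(1)$. The expected sum of the finite increments is at most

$$C\,\frac nN\,Mr\le C\,\frac{nr}{\ell}\,y\le C\varepsilon y .$$

Choose $\varepsilon$ so small that, by Markov's inequality, this sum exceeds $(1-2^{-1/8})y$ with probability at most $1/4$. With probability at least $3/4-o(1)$, the construction then runs through all the blocks and its last level is at most $\mu-2^{-1/8}y$.

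By Steps 1 and 2, and by (16) summed over the blocks, the probability that this happens and that $U$ nevertheless exceeds $u_b$ at the end of some block $b$ is $o(1)$. The lemma follows. ∎

**Proof of Theorem 4.** Take $\varepsilon$ from Lemma 4, and suppose that (10) holds. Let $n_0$ be large and $y_0=n_0^{-1/8}$. By (10), the event $\hat\mu_{n_0}\le\mu-y_0$ has positive probability under the parameter $\mu-2y_0$. By (B) all the laws are equivalent, so it also has some probability $c_0>0$ under $\mu$.

Apply Lemma 4 successively for $n_0,2n_0,4n_0,\dots$. Order preservation and independence give, for $n=2^in_0$,

$$P_\mu\big(\hat\mu_n\le\mu-n^{-1/8}\big)\ge c_02^{-i}=c_0n_0/n .$$

Thus $R_n(\mu)\ge c_0n_0n^{-5/4}$ along this sequence, which contradicts (10).

It follows that each of the sets

$$A_m=\{\mu:\ R_k(\mu)\le(\varepsilon\log\log k/k)^2\ \text{ for all } k\ge m\},\qquad m\ge3,$$

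has empty interior. By (B), the law of the claims is continuous in $\mu$ in total variation. Truncating the loss shows that $R_k$ is lower semicontinuous, so each $A_m$ is closed. Their union is of first category, and the asserted inequality holds at every $\mu$ outside it. ∎
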